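\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Choosing among tail forecasts:\\
when is the number of exceedances the sample size?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two roughly calibrated forecasts of an extreme quantile can be compared
with a number of exceedances that stays bounded as the tail level $\alpha$
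tends to zero. We determine when this remains true for a whole family of
forecasts. The forecasts take values in a fixed bounded range, and each
candidate has an average exceedance probability of at most $2\alpha$. For
every family, the number of exceedances needed to select a candidate within
a small fixed margin of the best is bounded in $\alpha$, of exact order
$\log(1/\alpha)$, or infinite. We give a necessary and sufficient condition
for each case, both for independent rounds and under arbitrary serial
dependence. The logarithm comes from candidates with separate blind spots.
No selection rule avoids it, but combining the forecasts does: against
arbitrary sequences, the minimax regret at level $\alpha$ over
$T\ge1/\alpha$ rounds is within absolute constant factors of the minimax
regret for the median over $\lceil\alpha T\rceil$ rounds. Finally, for
independent rounds with a known covariate law, a countable family can be
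matched to any accuracy from a bounded number of exceedances if and only if
it obeys a one-sided uniform law of large numbers, a property that is not
necessary at any fixed level.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecast $q$ of the $(1-\alpha)$-quantile of an outcome $y$, such as a
value-at-risk (VaR), is evaluated by the score
\begin{equation}
 S_\alpha(q,y)=q+\frac1\alpha(y-q)_+ .
 \label{eq:score}
\end{equation}
Up to a term that does not involve $q$, this is the pinball score divided
by $\alpha$. The interval score of $[c-q,c+q]$ is $2S_\alpha(q,|y-c|)$, so
\eqref{eq:score} also covers symmetric prediction intervals around a common
point forecast. Coelho \cite{coelho} showed that comparing two such
forecasts, each with conditional exceedance probability of order $\alpha$,
takes of order $1/\alpha$ rounds. The effective size of a sample of $T$
rounds is thus $k=\alpha T$, the nominal number of exceedances.

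Forecasts usually come in families, indexed by windows, learning rates,
regimes or regression coefficients, and the data are used to choose a
member. The argument for two forecasts then breaks down. It rests on the
rounds without an exceedance carrying no random score difference, and in a
large family every round may be an exceedance for some member, even if all
members have the right coverage on average. This paper determines for which
families, and for which uses of a family, the number of exceedances is
still the sample size. All forecasts are assumed to lie in a known bounded
range.

There are three main results.
\begin{enumerate}
\item \emph{How many exceedances a selection needs}
(Section~\ref{sec:select}). Suppose that each candidate has an average
exceedance probability of at most $2\alpha$. At a small fixed accuracy, the
number of exceedances needed to select a nearly best candidate is bounded,
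of exact order $\log(1/\alpha)$, or infinite. No other growth is possible.
The case is decided by the Rademacher complexity of the family and by the
number of its members that can have separate blind spots. This holds for
independent rounds and under arbitrary dependence.
\item \emph{How many a combination needs} (Section~\ref{sec:combine}). We
find the exact minimax regret of a forecaster who may combine the members
and faces arbitrary data. For every family and $T\ge1/\alpha$, it lies
between $1/2$ and $6$ times the minimax regret for the median over
$\lceil\alpha T\rceil$ rounds. In the logarithmic case, therefore, doing as
well as the best member takes fewer exceedances than finding it, by an
unbounded factor.
\item \emph{What no method can do in the far tail}
(Section~\ref{sec:limit}). For independent rounds, a known covariate law
and a countable family, the excess score that remains when $\alpha\to0$ and
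then $k\to\infty$ equals the amount by which the family violates a
one-sided uniform law of large numbers. It can be maximal for a family that
can be learned at every fixed level.
\end{enumerate}
Section~\ref{sec:es} extends the upper bound for combinations to VaR and
expected shortfall (ES) jointly, with an explicit term for large losses.
All proofs are given in the Appendix.

\paragraph{Related work.}
Forecasts are commonly compared by the test of Diebold and Mariano
\cite{dm} or, when there are several, by the model confidence set
\cite{mcs}; both are justified for a fixed list and a fixed level. Under
dependence we use the average conditional score, as in
\cite{choe,coelho}. Uniform bounds with effective sample size $\alpha T$
are known when the rare event is common to all members of the class, for
instance an extreme region \cite{goix} or a minority label \cite{aghbalou}.
Here each forecast has its own rare event, which is the source of the
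logarithm.

The closest results concern binary classification. There, the star number
of Hanneke and Yang \cite{hy} decides whether all empirical risk minimizers
avoid a logarithmic factor on noiseless data \cite{hanneke}. Rules that
must return a member of the class can be forced to pay such a factor
\cite{bhmz}, and unrestricted rules avoid it at every noise level
\cite{mqz}. Our blind-spot number is a one-sided, scale-sensitive star
number; a related quantity appears in \cite{foster}. For independent
rounds, an upper bound of order $\log(1/\alpha)$ could also be approached
through the entropy estimate of \cite{aiyer}, which does not distinguish
the bounded case. At $\alpha=1/2$, minimax regret is characterized by
sequential Rademacher complexity \cite{rst}.

Our proofs use the one-inclusion rule \cite{hlw} and its three-valued
version \cite{bl}, the experts built from Littlestone's algorithm
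\cite{littlestone,bps,rst}, and Cover's potential method \cite{cover}. The
new results are the classification of all bounded families, the comparison
of tail levels with absolute constants, and the exact limit in
Section~\ref{sec:limit}.

\section{The structure of a family of tail forecasts}
\label{sec:setup}

In round $t=1,\ldots,T$ a covariate $x_t$ is observed, followed by an
outcome $y_t$. The covariate may contain the past of the series. A
\emph{family} $\F$ is a nonempty set of measurable functions from the
covariate space to $[0,1]$, and member $f$ forecasts $f(x_t)$. Throughout,
$0<\alpha\le1/2$. Projecting the outcome onto $[0,1]$ changes no score
difference between forecasts in $[0,1]$ and creates no exceedance. We
therefore take $y_t\in[0,1]$ without loss of generality, except in
Section~\ref{sec:es}.

We consider two models. In the \emph{independent model} the pairs
$(x_t,y_t)$ are i.i.d., and $\bar P$ is their law. In the \emph{dependent
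model} there is a filtration $(\G_t)$ for which $x_t$ is $\G_t$-measurable
and $y_t$ is $\G_{t+1}$-measurable, and $\bar P$ is the average over
$t\le T$ of the conditional laws of $(x_t,y_t)$ given $\G_t$. In both
models the target is
\[
 L(f)=\int S_\alpha(f(x),y)\,\bar P(dx,dy),
\]
which is random in the dependent model. The \emph{candidates} form a finite
list $\F_0\subseteq\F$ of any length.

\begin{condition}[Average coverage]
\label{cond:cover}
Almost surely, $\bar P\{y>f(x)\}\le2\alpha$ for every $f\in\F_0$.
\end{condition}

\paragraph{Complexity.}
Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs, and put
\[
 R_N=\sup_{(x_t)}\E\sup_{f\in\F}\sum_{t=1}^N\sigma_tf(x_t).
\]
For the independent model the $x_t$ are fixed points. For the dependent
model $x_t$ may be any function of $\sigma_1,\ldots,\sigma_{t-1}$. Either
sequence $(R_N)$ is nonnegative and nondecreasing, by Jensen's inequality,
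and subadditive. Hence $R_N/N$ converges to $r=\inf_NR_N/N$. We call $\F$
\emph{learnable} in the model if $r=0$.

Let $d(\gamma)$ be the supremum of the $N$ for which there are points $x_t$
and thresholds $c_t$, fixed or depending on earlier signs according to the
model, such that every sign sequence admits an $f\in\F$ with
$\sigma_t\{f(x_t)-c_t\}\ge\gamma/2$ for all $t\le N$. This is the
fat-shattering dimension \cite{abch}, or its sequential version \cite{rst}.
For any such $N$ we have $R_N\ge N\gamma/2$. A learnable family therefore
has $d(\gamma)<\infty$ for every $\gamma>0$.

\paragraph{Blind spots.}
The \emph{blind-spot number} $s(\gamma)\ge1$ is the supremum of the $m$ for
which there are $f_1,\ldots,f_m\in\F$ and points $x_1,\ldots,x_m$ with
\begin{equation}
 f_i(x_i)+\gamma\le f_j(x_i)\qquad\text{for all }i\ne j .
 \label{eq:star}
\end{equation}
Thus $x_i$ is a situation in which $f_i$ alone is markedly less
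conservative than the others. The definition is the same in both models.
It controls the share of rounds on which some candidate is exceeded by at
least $\gamma$.

\begin{lemma}[Exceedances of a list]
\label{lem:union}
Let $\gamma>0$, $u(x)=\gamma+\min_{f\in\F_0}f(x)$ and
$M=\min[\,2s(\gamma)\{s(\gamma)+1\},\,1/\alpha\,]$. Under
Condition~\ref{cond:cover}, $\bar P\{y\ge u(x)\}\le\alpha M$ almost surely.
\end{lemma}

\section{How many exceedances a selection needs}
\label{sec:select}

A \emph{selection rule} sees $\F_0$ and $(x_t,y_t)_{t\le T}$ and returns,
possibly at random, some $\hat f\in\F_0$. Its \emph{excess score} is
$\E\{L(\hat f)-\min_{\F_0}L\}$. Let $K(\alpha,\eps)$ be the infimum of the
$k>0$ with the following property: for every $T\ge k/\alpha$ and every
finite $\F_0\subseteq\F$, some rule has excess score at most $\eps$ under
all processes in the model that satisfy Condition~\ref{cond:cover}.

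\begin{theorem}[Trichotomy]
\label{thm:tri}
In either model, every family $\F$ falls under exactly one of the following
cases.
\begin{enumerate}
\item $\F$ is learnable and $s(\gamma)<\infty$ for all $\gamma>0$. Then
$\sup_\alpha K(\alpha,\eps)<\infty$ for every $\eps>0$.
\item $\F$ is learnable and $s(\gamma)=\infty$ for some $\gamma>0$. Then,
for every $\eps\in(0,\gamma/4]$,
\[
 K(\alpha,\eps)\asymp\log(1/\alpha)\qquad(\alpha\downarrow0),
\]
with constants depending on $\F$ and $\eps$.
\item $\F$ is not learnable. Then $K(\alpha,\eps)=\infty$ for every
$\alpha$ and every $\eps\in(0,r^2/512)$.
\end{enumerate}
\end{theorem}

The theorem follows from two finite-sample bounds, both governed by the
logarithm of $\min\{s,1/\alpha\}$.

\subsection{Upper bound}

\begin{proposition}[Selection by average score]
\label{prop:upper}
Assume Condition~\ref{cond:cover} and $k=\alpha T\ge1$. Let $1/\gamma\ge2$
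be an integer, let $d=\max\{1,d(\gamma)\}$ be finite, and let $M$ be as in
Lemma~\ref{lem:union}.
\begin{enumerate}
\item In the independent model, a minimizer of $\sum_tS_\alpha(f(x_t),y_t)$
over $\F_0$ has excess score at most
\[
 8\gamma+\frac{2R_T}{T}+\frac{16\,d\log M}{\gamma^4k}.
\]
\item In the dependent model, a minimizer of
$\sum_tS_\alpha(f(x_t)+3\gamma,y_t)$ over $\F_0$ has excess score at most
\[
 16\gamma+\frac{13\,d\log(kM/\gamma)}{\gamma k}.
\]
\end{enumerate}
\end{proposition}

Neither bound involves the length of the list. A direct covering argument
would approximate each candidate on all $T$ rounds and pay $\log T$. We
instead reconstruct it from a random subset of the rounds singled out by
Lemma~\ref{lem:union}.

The proof uses $M$ only through that lemma and the inequality $M\ge2$. If
every candidate has exceedance probability at most $2\alpha$
\emph{conditionally} on $x_t$, or on $\G_t$ in the dependent model, then
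one can take $M=2$, by looking at the lowest candidate in each round. The
logarithm is thus a cost of having coverage only on average.

\subsection{Lower bound}

\begin{proposition}[Lower bound for every rule]
\label{prop:lower}
In either model:
\begin{enumerate}
\item if $\alpha\le1/4$ and $0<4\eps\le\gamma\le1$, then
\[
 K(\alpha,\eps)\ge\Bigl(\frac{\gamma}{8\eps}\Bigr)^2
 \log\frac{\eps\min\{s(\gamma),1/\alpha\}}{64}-1;
\]
\item if $0<\eps<r^2/512$, then $K(\alpha,\eps)=\infty$.
\end{enumerate}
\end{proposition}

The processes used for item~1 have independent outcomes, a known design and
nonrandom $L$. Recalibration does not help on them: under one of these
processes, with probability at least $1/2$, the selected forecast is worse
than the best candidate by at least $3\eps$, whatever constant is added to
it afterwards.

\subsection{Examples}

Table~\ref{tab:examples} shows that all three cases occur. Members
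satisfying \eqref{eq:star} are $\gamma$-separated in the supremum norm, so
a totally bounded family has finite $s(\gamma)$. It is learnable in both
models by approximation with finite families. For nondecreasing functions
and $x_1<\cdots<x_m$, \eqref{eq:star} gives
$f_i(x_i)\ge f_{i-1}(x_{i-1})+\gamma$, so $s(\gamma)\le1+1/\gamma$. The
two-regime forecasts have $s(1)=\infty$, as disjoint intervals show. These
last two families are classically learnable from independent data. Both
contain the thresholds on $[0,1]$, whose sequential dimension is infinite
by bisection. For the linear family, $R_N\le\sqrt N/2$ in both models by
the Cauchy--Schwarz inequality, and orthonormal $x_i$ with $w_i=-x_i$ give
$s(1/2)=\infty$.

\begin{table}[ht]
\centering\small
\caption{Order of $K(\alpha,\eps)$ as $\alpha\downarrow0$, for small fixed
$\eps$.}
\label{tab:examples}
\begin{tabular}{lcc}
\toprule
family & independent & dependent\\
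\midrule
totally bounded in the supremum norm & $1$ & $1$\\
nondecreasing functions of $x\in[0,1]$ & $1$ & $\infty$\\
two regimes, $\ind(x\notin[a,b])$, $x\in[0,1]$ & $\log(1/\alpha)$ & $\infty$\\
$(1+\langle w,x\rangle)/2$, with $w,x$ in the unit ball of $\ell_2$
 & $\log(1/\alpha)$ & $\log(1/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\section{How many exceedances a combination needs}
\label{sec:combine}

A \emph{combination} issues any forecast $q_t$ computed from $x_t$ and the
earlier rounds, with $T$ known. Its regret, in units of the pinball score,
is
\[
 \alpha\sum_{t=1}^TS_\alpha(q_t,y_t)
 -\inf_{f\in\F}\alpha\sum_{t=1}^TS_\alpha(f(x_t),y_t).
\]
Let $V_\alpha(T)$ be the least regret that can be guaranteed on all
sequences of covariates and outcomes. No coverage condition is imposed. In
this section $R_N$ is the complexity for the dependent model.

\begin{theorem}[Tail forecasting reduces to median forecasting]
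\label{thm:combine}
Let $B_1,B_2,\ldots$ be independent Bernoulli$(\alpha)$ variables. For every
family $\F$,
\begin{equation}
 V_\alpha(T)=\sup_{(x_t)}\E\sup_{f\in\F}\sum_{t=1}^T(B_t-\alpha)f(x_t),
 \label{eq:value}
\end{equation}
where $x_t$ ranges over functions of $B_1,\ldots,B_{t-1}$. The value is
attained by a deterministic combination that uses the outcomes only through
its own exceedance indicators $\ind(y_t>q_t)$. With
$k=\lceil\alpha T\rceil$ we have $V_\alpha(T)\le3R_k$, and if
$\alpha T\ge1$,
\[
 \tfrac12V_{1/2}(k)\le V_\alpha(T)\le6\,V_{1/2}(k).
\]
\end{theorem}

For $\alpha T\ge1$ the regret per round in the score \eqref{eq:score} is
$V_\alpha(T)/(\alpha T)\le6R_k/k$. For a learnable family it tends to zero
as $k\to\infty$, uniformly in $\alpha$ and regardless of blind spots. For the linear
family of Table~\ref{tab:examples} and $\eps\le1/8$, a combination reaches
accuracy $\eps$ with $5/\eps^2$ exceedances at every level. A selection at
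level $\alpha\le1/4$ needs at least
$(16\eps)^{-2}\log\{\eps/(64\alpha)\}-1$ of them, although it sees all the
outcomes before it chooses.

\section{What no method can do in the far tail}
\label{sec:limit}

The preceding results take the worst case over covariates. Now fix their
law $\mu$, work in the independent model, and let $\F$ be countable. At a
fixed level, total boundedness of $\F$ in $L^1(\mu)$ is enough to approach
the best score: since $|L(f)-L(g)|\le\mu|f-g|/\alpha$, one can select from
a finite net, as in \cite{benedek}. One-sided uniform convergence is known
to characterize the strict consistency of empirical risk minimization
\cite{vapnik}, but this net argument does without it. In the far tail a
uniform law becomes necessary for every method.

For $x_1,x_2,\ldots$ drawn independently from $\mu$, put
\[
 D_m=\E\sup_{f\in\F}\Bigl\{\frac1m\sum_{i=1}^mf(x_i)-\mu f\Bigr\}.
\]
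By Jensen's inequality $D_m\in[0,1]$ is nonincreasing and $mD_m$ is
nondecreasing. Write $D_\infty=\lim_mD_m$. Let
\[
 \mathcal E_k(\alpha)=\inf_{\hat g}\sup_{\bar P}
 \Bigl\{\E L(\hat g)-\inf_{f\in\F}L(f)\Bigr\}.
\]
The supremum is over all laws with covariate marginal $\mu$. The infimum is
over all rules that build a function $\hat g$ with values in $[0,1]$ from
$\mu$ and $\lceil k/\alpha\rceil$ observations.

\begin{theorem}[Exact limit]
\label{thm:limit}
For countable $\F$, every $\mu$ and all integers $k,m\ge1$,
\[
 D_m-\frac{2k}m\le\liminf_{\alpha\downarrow0}\mathcal E_k(\alpha)
 \le\sup_\alpha\mathcal E_k(\alpha)\le D_k+\frac1{\sqrt k}.
\]
Hence both middle terms converge to $D_\infty$ as $k\to\infty$. In
particular, every accuracy can be reached with a number of exceedances that
does not depend on $\alpha$ if and only if $D_\infty=0$.
\end{theorem}

Symmetrization gives $D_k\le2R_k/k$. So with $\mu$ known, combining also
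avoids the logarithm for countable families that are learnable only in the
independent model.

For the contrast with fixed levels, let $\mu$ be uniform on $[0,1)$. Let
$\F$ consist of the indicators of unions of at most $j$ dyadic intervals of
length $2^{-j}$, for $j=1,2,\ldots$. This family is totally bounded in
$L^1(\mu)$, so it can be learned at each fixed level. Yet any finite set is
covered by members of arbitrarily small integral, so $D_\infty=1$. For
every $k$, the minimax excess score then tends to $1$ as
$\alpha\downarrow0$, a guarantee already given by the constant forecast $1$.

\section{Expected shortfall}
\label{sec:es}

Now let $y$ be an arbitrary real loss. A (VaR, ES) forecast $(v,e)$ is
evaluated by the FZ0 score \cite{pzc}, which for losses reads
\[
 S^{\rm FZ}(v,e;y)=\frac{(y-v)_+}{\alpha e}+\frac ve+\log e-1 .
\]
For $e\equiv1$ it equals $S_\alpha(v,y)-1$, so the lower bounds above apply
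to families of this form. Consider a family of pairs of functions $(v,e)$
with $0\le v\le e$ and $1\le e\le\bar e$. Let $R'_N$ and $R''_N$ be the
complexities, in the dependent model, of the families $\{v/e\}$ and
$\{1/e\}$.

\begin{proposition}[Combining (VaR, ES) forecasts]
\label{prop:es}
Let $c\ge\bar e$ and $k=\lceil\alpha T\rceil$. There is a combination with
$0\le v_t\le e_t$ and $1\le e_t\le\bar e$ such that, on every sequence,
\[
 \alpha\sum_{t=1}^TS^{\rm FZ}(v_t,e_t;y_t)
 -\inf_{(v,e)}\alpha\sum_{t=1}^TS^{\rm FZ}(v(x_t),e(x_t);y_t)
 \le3R'_k+5cR''_k+\sum_{t=1}^T(y_t-c)_+ .
\]
\end{proposition}

The complexity terms depend on $T$ and $\alpha$ only through $k$. The last
term is where an assumption on the loss tail must enter, as one expects
from the impossibility result for ES in \cite{coelho}.

\section{Discussion}

For a learnable family of bounded forecasts, whether the number of
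exceedances is the sample size depends on what is done with the family. It
is the sample size for combining, and for selecting among candidates with
conditional coverage. For selecting among candidates that cover only on
average, it is the sample size exactly when the blind-spot numbers are
finite. Otherwise each of about $1/\alpha$ candidates can be judged on its
own exceedances, and the luckiest of them hides the best. Average coverage
is what an exceedance count checks, so passing such a backtest does not
rule this out.

Theorem~\ref{thm:tri} is sharp in $\alpha$ for fixed $\eps$. Its constants
are large, and we have not determined the sharp dependence on $\eps$. The
optimal combination need not be cheap to compute. For (VaR, ES) pairs we
have proved an upper bound for combining, but not a full classification for
selecting.

\appendix

\section{Proofs}

We use three elementary facts. If $y$ is Bernoulli$(p)$ and $q\in[0,1]$,
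\begin{equation}
 \E S_\alpha(q,y)=p/\alpha-(p/\alpha-1)q .
 \label{eq:bern}
\end{equation}
By convexity, for all real $q,q',y$,
\begin{equation}
 \alpha\{S_\alpha(q,y)-S_\alpha(q',y)\}\le\{\ind(y>q)-\alpha\}(q'-q).
 \label{eq:subgrad}
\end{equation}
Finally, suppose that $\E e^{Z_c}\le1$ for each $c$ in a countable set, and
that $p(c)>0$ and $\sum_cp(c)\le1$. Then every random index $\hat c$
satisfies
\begin{equation}
 \E Z_{\hat c}\le\E\log\{1/p(\hat c)\},
 \label{eq:code}
\end{equation}
by $Z_{\hat c}+\log p(\hat c)\le\log\sum_cp(c)e^{Z_c}$ and Jensen's
inequality.

\subsection{Proof of Lemma~\ref{lem:union}}

Fix a realization of $\bar P$ that satisfies Condition~\ref{cond:cover},
and put $\pi=\bar P\{y\ge u(x)\}\le1$. We may assume that $\pi>0$ and
$s=s(\gamma)<\infty$. Draw $s+1$ independent points $(x_i,y_i)$ from
$\bar P$ conditioned on $y\ge u(x)$, and let $f_i$ be a lowest candidate at
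$x_i$. For $i\ne j$, $f_j$ is independent of $(x_i,y_i)$, so the event
$y_i>f_j(x_i)$ has probability at most $2\alpha/\pi$. If none of these
$s(s+1)$ events occurred, we would have
$f_j(x_i)\ge y_i\ge f_i(x_i)+\gamma$ for all $i\ne j$, contrary to the
definition of $s$. Hence $s(s+1)\,2\alpha/\pi\ge1$.

\subsection{Proof of Proposition~\ref{prop:upper}, item 1}

Write $J=1/\gamma$, and let $f^*$ minimize $L$ over $\F_0$.

\paragraph{Step 1: a second sample.}
Draw $T$ pairs of points, all $2T$ points independent with law $\bar P$.
Fair coins assign one point of each pair to the observed sample and the
other to a second sample. Let $\Sigma$ and $\Sigma'$ denote summation over
the two samples, and put $v_i=(y_i-\hat f(x_i))_+$ for all $2T$ points.
Since $\hat f$ minimizes the average score, standard symmetrization for the
term $f(x)$ in \eqref{eq:score} gives
\begin{equation}
 \E\{L(\hat f)-L(f^*)\}\le2R_T/T+\E(\Sigma'v-\Sigma v)/k .
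 \label{eq:ghost}
\end{equation}
Condition~\ref{cond:cover} gives $\E\Sigma'v\le\E\Sigma'\ind(v>0)\le2k$.
The minimality of $\hat f$ gives $\Sigma v\le k+\Sigma(y-f^*(x))_+$, so
$\E\Sigma v\le3k$.

\paragraph{Step 2: a leave-one-out rule.}
Let $I$ be the set of $i\le2T$ with $y_i\ge u(x_i)$. By
Lemma~\ref{lem:union}, $\E|I|\le2kM$, and $v_i<\gamma$ outside $I$. Each
candidate $f$ gives the points of $I$ labels
$a_i=\lfloor(y_i-f(x_i))_+/\gamma\rfloor\in\{0,\ldots,J\}$.

We use the following theorem of \cite{hlw}. For a class of binary patterns
on a finite set, of VC dimension at most $d$, there is a rule predicting
each coordinate from the others that errs on at most $d$ coordinates of any
pattern in the class.

To predict $a_i$ from labels on a set $A\subseteq I\setminus\{i\}$, do the
following for each $j=0,\ldots,J$. Let $A_j$ consist of $i$ and the points
of $A$ with label different from $j$. Form the patterns $\ind(a_l>j)$,
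$l\in A_j$, of the candidates that have no label $j$ on $A_j$. This class
has VC dimension at most $d$, because $a_l>j$ implies
$f(x_l)\le y_l-(j+1)\gamma$, while $a_l<j$ implies $f(x_l)>y_l-j\gamma$.
Predict the bit at $i$ by the rule of \cite{hlw}, with an arbitrary answer
if no pattern fits. Let $\hat a_i$ be the sum of the $J+1$ predicted bits,
and call the prediction an \emph{error} if $\hat a_i\notin\{a_i,a_i+1\}$.

An error requires a wrong bit for some $j\ne a_i$. Fix a candidate and a set
$A\subseteq I$, and predict each $i\in A$ from $A\setminus\{i\}$. For a
given $j$, all $i$ with $a_i\ne j$ use the same set $A_j$. The number of
errors is therefore at most $d'=(J+1)d$.

\paragraph{Step 3: a short description of $v$.}
Given the points, and independently of the coins, include each $i\in I$ in
a set $A$ independently with probability
$\theta=\min\{1,d'/(\gamma k)\}$. For a labelling
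$c\in\{0,\ldots,J\}^A$ define $w^c\in[0,1]^{2T}$ to be $\gamma c_i$ on $A$,
$\gamma(\hat a_i-1)_+$ on $I\setminus A$, and zero outside $I$, where
$\hat a_i$ is predicted from $c$. These vectors do not depend on the coins.

Let $\hat c$ be the labelling given by $\hat f$, let $w=w^{\hat c}$, and let
$e$ be the number of errors on $I\setminus A$. Except at errors,
$(v_i-2\gamma)_+\le w_i\le v_i$. Given the points and the coins, an error in
predicting $a_i$ from $A\setminus\{i\}$ is independent of whether $i\in A$.
Step~2 therefore gives $\E e\le d'(1-\theta)/\theta\le\gamma k$. With
Step~1, this yields
\begin{equation}
 \E(\Sigma'v-\Sigma v)\le\E(\Sigma'w-\Sigma w)+5\gamma k,
 \qquad \E(\Sigma w+\Sigma'w)\le6k .
 \label{eq:approx}
\end{equation}

Let $n(c)$ count the nonzero labels of $c$. The weights
$p(c)=M^{-n(c)}(1+J/M)^{-|A|}$ sum to one. Since
$\E n(\hat c)\le5k\theta/\gamma$ and $\E|A|\le2kM\theta$,
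\[
 \E\log\frac1{p(\hat c)}\le\frac{k\theta}\gamma(5\log M+2)
 \le\frac{16\,d\log M}{\gamma^3},
\]
where we used $M\ge2$ and $d'\le2d/\gamma$.

\paragraph{Step 4: averaging over the coins.}
Condition on the points and on $A$. We have $\cosh z\le e^{z^2/2}$, and
$(a-b)^2\le a+b$ for $a,b\in[0,1]$. Hence
\[
 Z_c=\gamma(\Sigma'w^c-\Sigma w^c)-\tfrac12\gamma^2(\Sigma'w^c+\Sigma w^c)
\]
satisfies $\E e^{Z_c}\le1$. Applying \eqref{eq:code} conditionally and
then averaging gives
$\E(\Sigma'w-\Sigma w)\le3\gamma k+16d\gamma^{-4}\log M$. Together with
\eqref{eq:ghost} and \eqref{eq:approx}, this proves item~1.

\subsection{Proof of Proposition~\ref{prop:upper}, item 2}

For a nonnegative predictable sequence $g=(g_t)$ put
\[
 H(g)=\sum_t(y_t-g_t)_+,\qquad
 \bar H(g)=\sum_t\int(y-g_t)_+\,\Pr(y_t\in dy\mid\G_t).
\]
Identify a candidate with its sequence of forecasts, so that
$kL(f)=\alpha\sum_tf(x_t)+\bar H(f)$. If $f^*$ is a random minimizer of
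$L$, the definition of $\hat f$ gives
\begin{equation}
 k\{L(\hat f)-L(f^*)\}\le\{\bar H(\hat f)-H(\hat f+3\gamma)\}
 +\{H(f^*+3\gamma)-\bar H(f^*)\}.
 \label{eq:split}
\end{equation}
We bound both differences for an arbitrary $\G_{T+1}$-measurable candidate
$f$.

\paragraph{Step 1: tracking $f$ on marked rounds.}
Let $u_t=u(x_t)$ and $\pi_t=\Pr(y_t\ge u_t\mid\G_t)$, so that
$\sum_t\pi_t\le kM$ by Lemma~\ref{lem:union}. Take i.i.d.\ uniform variables
$U_t$ on $[0,1]$, independent of $\G_{T+1}$. \emph{Mark} round $t$ if
$y_t\ge u_t$ or $U_t\le\pi_t$. The expected number of marked rounds is at
most $2kM$.

For $V\subseteq\F_0$ let $\dim V$ be its sequential dimension at scale
$\gamma$, with $\dim\emptyset=-1$. Start with $V=\F_0$. In round $t$, split
$V$ into sets $V_0,\ldots,V_J$ according to the label
$\lfloor f'(x_t)/\gamma\rfloor$ of $f'\in V$, where $J=1/\gamma$. Let $j_t$
maximize $\dim V_j$, and set
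\[
 g_t=\max\{u_t,\gamma(j_t+2)\}.
\]
Call the round an \emph{error} if the label $a_t$ of $f$ satisfies
$|a_t-j_t|\ge2$. After a marked error replace $V$ by $V_{a_t}$, and
otherwise keep $V$.

Each replacement lowers $\dim V$. Otherwise $V_{a_t}$ and $V_{j_t}$ would
both have dimension $\dim V$, and since their values at $x_t$ are separated
by at least $\gamma$, $V$ would have dimension at least $\dim V+1$. As $f$
stays in $V$, there are at most $d$ marked errors. On a round that is not an
error,
\begin{equation}
 f(x_t)\le g_t\le f(x_t)+3\gamma .
 \label{eq:sandwich}
\end{equation}

Let $e$ count the errors with $y_t\ge u_t$, and let $\bar e$ be the sum of
$\pi_t$ over all errors. Then $e\le d$. Given $\G_{T+1}$, whether round $t$
is an error depends only on $U_1,\ldots,U_{t-1}$. So $\E\bar e$ is the
expected number of errors with $U_t\le\pi_t$, and $\E\bar e\le d$.

\paragraph{Step 2: coding the tracker.}
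The sequence $g$ is determined by the list $\hat c$ of the pairs
$(n_i,b_i)$, at most $d$ in number, where the $i$th replacement occurs at
the $n_i$th marked round and uses label $b_i$. Every fixed list $c$, with
increasing $n_i$, defines a sequence $g^c$ by making the replacements it
prescribes. This sequence is predictable once all the $U_t$ are adjoined to
the filtration, which leaves the conditional laws of the outcomes
unchanged.

The weights $p(c)=\frac12\prod_i\{4(J+1)n_i^2\}^{-1}$ sum to at most one,
because $\sum_nn^{-2}\le2$. By Jensen's inequality,
\[
 \E\log\frac1{p(\hat c)}\le d\log\{8(J+1)(1+2kM)^2\}
 \le\Lambda:=5d\log(kM/\gamma),
\]
using $k\ge1$, $M\ge2$ and $\gamma\le1/2$. For a variable $Z\in[0,1]$ and
$|\lambda|\le1$, $\E e^{\lambda Z}\le\exp\{(\lambda+\lambda^2)\E Z\}$. It
follows that
$\exp[\pm\gamma\{H(g^c)-\bar H(g^c)\}-\gamma^2\bar H(g^c)]$ has expectation
at most one, and likewise for $g^c+3\gamma$. By \eqref{eq:code} and
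$\bar H(g+3\gamma)\le\bar H(g)$, both
\begin{equation}
 \E\{H(g)-\bar H(g)\}\quad\text{and}\quad
 \E\{\bar H(g+3\gamma)-H(g+3\gamma)\}
 \label{eq:two}
\end{equation}
are at most $\gamma\E\bar H(g)+\Lambda/\gamma$.

\paragraph{Step 3: returning to $f$.}
The sequences $g$, $g+3\gamma$, $f+3\gamma$ and $f+6\gamma$ are all at least
$u_t$, so the outcome exceeds each by at most $\ind(y_t\ge u_t)$. Using this
on errors and \eqref{eq:sandwich} elsewhere,
\begin{align*}
 H(f+3\gamma)&\le H(g)+e, & \bar H(g)&\le\bar H(f)+\bar e,\\
 H(g+3\gamma)&\le H(f+3\gamma)+e, &
 \bar H(f+6\gamma)&\le\bar H(g+3\gamma)+\bar e .
\end{align*}
Condition~\ref{cond:cover} gives $\bar H(f)\le2k$ and
$\bar H(f)\le\bar H(f+6\gamma)+12\gamma k$. In particular
$\E\bar H(g)\le2k+d$. Combining these inequalities with the bound on
\eqref{eq:two},
\begin{align*}
 \E\{H(f+3\gamma)-\bar H(f)\}&\le2\gamma k+3d+\Lambda/\gamma,\\
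 \E\{\bar H(f)-H(f+3\gamma)\}&\le14\gamma k+3d+\Lambda/\gamma .
\end{align*}
Insert these in \eqref{eq:split}, with $f=f^*$ and $f=\hat f$ respectively,
and use $6d\le3d\gamma^{-1}\log(kM/\gamma)$.

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Item 1.}
Let $m=\min\{s(\gamma),\lfloor1/(4\alpha)\rfloor\}$, which is at least
$\min\{s(\gamma),1/\alpha\}/8$, and let
$k_0=\{\gamma/(8\eps)\}^2\log(\eps m/8)$. It suffices to show that
$K\ge k_0-1$, and we may assume $k_0\ge1$. Then $\eps m>8$, and
$T=\lfloor k_0/\alpha\rfloor\ge m$.

Take $(x_i,f_i)_{i\le m}$ satisfying \eqref{eq:star}. The $x_i$ are
necessarily distinct, and $f_i(x_i)+\gamma\le1$. In the independent model
draw the covariate uniformly from these points. In the dependent model
cycle through them deterministically. In both cases
$w_i=\bar P(x=x_i)\ge1/(2m)$.

Under $P_0$ the outcome at $x_i$ is $f_i(x_i)+\gamma$ with probability
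$p_i=\alpha/w_i\le1/2$ and is zero otherwise, independently across rounds.
Under $P_j$, replace $p_j$ by $(1-\beta)p_j$, where $\beta=4\eps/\gamma$. By
\eqref{eq:star}, $f_i$ can be exceeded only at $x_i$. So
Condition~\ref{cond:cover} holds, and under $P_j$,
\[
 L(f_i)=A_i+\gamma-4\eps\,\ind(i=j),\qquad
 A_i=\sum_lw_lf_i(x_l)\in[0,1].
\]
There are $n\ge\eps m/2$ indices whose $A_i$ lie in one interval of length
$\eps$. Take the corresponding $f_i$ as the candidates. For $j$ among these
indices, any choice other than $f_j$ costs at least $3\eps$ under $P_j$.
This remains true after a shift by any $c$, since
$L(f_i+c)\ge A_i+c+(\gamma-c)_+\ge A_i+\gamma$ for $i\ne j$.

Bounding the divergence between Bernoulli laws by their $\chi^2$
divergence, the laws of the whole sample satisfy
\[
 \KL(P_j\|P_0)\le Tw_j\frac{\beta^2p_j}{1-p_j}\le2\beta^2k_0
 \le\tfrac12\log(n/4).
\]
By Fano's inequality, the average over the $n$ indices of the probability
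of a wrong choice is at least
$1-\{\max_j\KL(P_j\|P_0)+\log2\}/\log n\ge1/2$. Every rule therefore has
excess score at least $3\eps/2$ under some $P_j$, and
$K\ge\alpha T\ge k_0-1$.

\paragraph{Item 2, independent model.}
Fix $T$. For any $N$ there are points $x_1,\ldots,x_N$ and a finite list
$\F_0$ with $\E\max_{\F_0}\sum_i\sigma_if(x_i)\ge rN/2$. Draw the signs once,
hidden from the rule. In each round draw $i$ uniformly from
$\{1,\ldots,N\}$, show $x_i$, and draw a Bernoulli outcome with mean
$\alpha(1+\sigma_i)$. For each sign vector this is an i.i.d.\ process
satisfying Condition~\ref{cond:cover}. By \eqref{eq:bern},
$L(f)=-N^{-1}\sum_i\sigma_if(x_i)$ up to a term free of $f$. The signs at
indices that are never drawn are independent of the data, so
$\E\sum_i\sigma_i\hat f(x_i)\le T$. The excess score, averaged over the
signs, is at least $r/2-T/N$, which exceeds $\eps$ for large $N$.

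\paragraph{Item 2, dependent model.}
Fix $T$. Choose $x_t=x_t(\sigma_1,\ldots,\sigma_{t-1})$ and a finite list
with $\E\max_{\F_0}\sum_t\sigma_tf(x_t)\ge rT/2$, and put $\beta=r/32$. We
construct two processes, indexed by $\eta=\pm1$, that give the data the same
law. The triples $(W_t,y_t,\sigma_t)$ are i.i.d. Here $W_t$ is a fair sign,
$y_t$ given $W_t$ is Bernoulli with mean $\alpha(1+\beta W_t)$, and
$\sigma_t$ is a sign with
\[
 \E[\sigma_t\mid W_t,y_t]=\tfrac12\eta\,(W_t-\E[W_t\mid y_t]).
\]
Let $\G_t$ be generated by $W_t$ and the earlier triples.
Condition~\ref{cond:cover} holds. Since $\E[\sigma_t\mid y_t]=0$, the sign
$\sigma_t$ is fair and independent of $y_t$. So the law of
$(y_t,\sigma_t)_{t\le T}$, which determines the data, does not depend on
$\eta$. Moreover $|\E[W_t\mid y_t]|\le\beta$, and
\[
 \E[W_t\mid y_t,\sigma_t]
 =\E[W_t\mid y_t]+\tfrac12\eta\sigma_t\Var(W_t\mid y_t)
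\]
differs from $\eta\sigma_t/2$ by at most $2\beta$.

By \eqref{eq:bern}, $L(f)=-(\beta/T)\sum_tW_tf(x_t)$ up to a term free of
$f$. Let $f_\eta$ maximize $\eta\sum_t\sigma_tf(x_t)$ over $\F_0$.
Conditioning on $(y_t,\sigma_t)_{t\le T}$, the excess score under process
$\eta$ is at least
\[
 \E\{L(\hat f)-L(f_\eta)\}
 \ge\frac\beta{2T}\,\E\sum_t\eta\sigma_t\{f_\eta(x_t)-\hat f(x_t)\}-2\beta^2 .
\]
Add the two bounds. The terms in $\hat f$ cancel, the sum involving $f_1$
has expectation at least $rT/2$, and that involving $f_{-1}$ has nonnegative
expectation. The total is at least $\beta r/4-4\beta^2=r^2/256$. One of the
two excess scores is therefore at least $r^2/512$.

\subsection{Proof of Theorem~\ref{thm:tri}}

The lower bounds are Proposition~\ref{prop:lower}. For the upper bounds let
$\F$ be learnable, assume $\eps\le1$, and take $\gamma=1/\lceil32/\eps\rceil$.
Then $d(\gamma)<\infty$, and $R_T/T\to0$ as $k\to\infty$ because $T\ge k$.
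Since $M\ge2$, both bounds of Proposition~\ref{prop:upper} are at most
$\eps$ whenever $k\ge C\log M$, for some $C$ depending only on $\F$ and
$\eps$. Finally $M\le1/\alpha$ always, and $M$ is bounded in $\alpha$ in
case~1.

\subsection{Proof of Theorem~\ref{thm:combine}}

\paragraph{Step 1: the strategy.}
For a bounded function $\phi$ on $\F$ let
\[
 \Phi_n(\phi)=\sup_{(x_t)}\E\sup_{f\in\F}
 \Bigl\{\phi(f)+\sum_{t=1}^n(B_t-\alpha)f(x_t)\Bigr\},
\]
with $x_t$ a function of $B_1,\ldots,B_{t-1}$. Suppose that a number
$b_t\in[0,1]$ is revealed after the forecast in each round, and put
$\phi_t(f)=\phi(f)+\sum_{i\le t}(b_i-\alpha)f(x_i)$. In round $t$ forecast
\[
 q_t=\psi_t(1)-\psi_t(0),\qquad
 \psi_t(b)=\Phi_{T-t}\bigl(f\mapsto\phi_{t-1}(f)+(b-\alpha)f(x_t)\bigr).
\]
The functional $\Phi_n$ is monotone and commutes with adding constants, so
$q_t$ lies between $\inf_ff(x_t)$ and $\sup_ff(x_t)$. It is also convex, so
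\[
 \Phi_{T-t}(\phi_t)=\psi_t(b_t)
 \le\alpha\psi_t(1)+(1-\alpha)\psi_t(0)+(b_t-\alpha)q_t
 \le\Phi_{T-t+1}(\phi_{t-1})+(b_t-\alpha)q_t .
\]
The last step takes $x_t$ as the first covariate in the definition of
$\Phi_{T-t+1}$. Summing over $t$,
\begin{equation}
 \phi(f)+\sum_{t=1}^T(b_t-\alpha)\{f(x_t)-q_t\}\le\Phi_T(\phi)
 \qquad\text{for all }f\in\F .
 \label{eq:game}
\end{equation}
If the covariates are known in advance, the same argument works with each
supremum over covariates replaced by the actual remaining sequence.

\paragraph{Step 2: the value.}
Take $\phi=0$ and $b_t=\ind(y_t>q_t)$. By \eqref{eq:subgrad} and
\eqref{eq:game} the regret is at most $\Phi_T(0)$. Conversely, let
$y_t=B_t$. Projecting a forecast onto $[0,1]$ cannot raise its score, and on
$[0,1]$ we have $\alpha S_\alpha(q,B_t)=B_t-(B_t-\alpha)q$. Since
$\E(B_t-\alpha)q_t=0$, every combination has expected regret at least
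$\E\sup_f\sum_t(B_t-\alpha)f(x_t)$. This proves \eqref{eq:value}. In
particular $V_{1/2}(k)=R_k/2$.

\paragraph{Step 3: the upper comparison.}
Let $\xi_t$ be independent and equal to $1$, $-1$ and $0$ with probabilities
$\alpha$, $\alpha$ and $1-2\alpha$, and let $B_t=\ind(\xi_t=1)$. Then
$B_t-\alpha=(1-\alpha)\E[\xi_t\mid B_t]$. By Jensen's inequality, the
expectation in \eqref{eq:value} is at most $\E\sup_f\sum_t\xi_tf(x_t)$.
Condition on the set of the $N$ rounds with $\xi_t\ne0$. On this set the
$\xi_t$ are independent fair signs, and each $x_t$ is a function of the
earlier ones. By monotonicity and subadditivity,
\[
 V_\alpha(T)\le\E R_N\le(1+\E N/k)R_k\le3R_k .
\]

\paragraph{Step 4: the lower comparison.}
Let $\alpha T\ge1$ and $\ell=\lfloor1/(2\alpha)\rfloor$. Then
$1/4\le\alpha\ell\le1/2$ and $\ell k\le T$. Form $k$ blocks of $\ell$ rounds,
and let $N_j$ be the sum of the $B_t$ in block $j$. As $\Pr(N_j\ge1)\le1/2$,
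independent auxiliary variables allow us to define independent fair signs
$\sigma_j$ with $\sigma_j=1$ whenever $N_j\ge1$. Then
$\E[N_j-\alpha\ell\mid\sigma_j]=\alpha\ell\sigma_j$.

Use a covariate $x_j(\sigma_1,\ldots,\sigma_{j-1})$ throughout block $j$, and
a fixed covariate after the last block. For each value of the auxiliary
variables this choice is admissible in \eqref{eq:value}. Averaging over
them and applying Jensen's inequality given the signs yields
$V_\alpha(T)\ge\alpha\ell R_k\ge R_k/4$.

\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{Upper bound.}
Let $n=\lceil k/\alpha\rceil+1$ and $\kappa=\alpha n\ge k$. To forecast at
$x$, insert $x$ at position $t\in\{1,\ldots,n\}$ among the observed
covariates. Run the strategy of \eqref{eq:game} for this known sequence,
with
\[
 \phi(f)=\alpha\sum_{i=1}^nf(x_i)-\kappa\,\mu f,\qquad b_i=\ind(y_i>q_i).
\]
Its forecast in round $t$ uses only observed outcomes. Let $\hat g(x)$ be
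the average of these $n$ forecasts.

For a fresh observation, each insertion produces an i.i.d.\ sequence of
length $n$. Also $\E\phi(f)=0$ for each $f$. Convexity of the score,
\eqref{eq:subgrad} and \eqref{eq:game} therefore give, with $N=\sum_iB_i$,
\[
 \kappa\{\E L(\hat g)-L(f)\}
 \le\E\sup_{f'\in\F}\Bigl\{\sum_{i=1}^nB_if'(x_i)-\kappa\,\mu f'\Bigr\}
 \le\E(ND_N)+\E(N-\kappa)_+ .
\]
By the two monotonicity properties of $D_m$,
$ND_N\le\max\{N,\kappa\}D_k\le\kappa D_k+(N-\kappa)_+$. Since
$\E(N-\kappa)_+\le\sqrt\kappa/2$, the upper bound follows.

\paragraph{Lower bound.}
Fix $m$ and $\delta>0$. By monotone convergence there is a finite
$\F_0\subseteq\F$ whose value of $D_m$ is within $\delta$ of that of $\F$.
Partition the covariate space into finitely many cells, on each of which
every $f\in\F_0$ varies by at most $\delta$. Discard the null cells, and let
$\alpha$ be smaller than the mass of every remaining cell.

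Draw hidden cells $C_1,\ldots,C_m$ independently, each cell with probability
equal to its mass. In each of the $T=\lceil k/\alpha\rceil$ rounds draw
$x\sim\mu$, an independent uniform index $i\le m$, and a Bernoulli outcome
with mean $\alpha\ind(x\in C_i)/\mu(C_i)$. Let $\mu(g\mid C)$ denote the mean
of $g$ on $C$. By \eqref{eq:bern}, every $g$ with values in $[0,1]$ has
\[
 L(g)=1-\frac1m\sum_{i=1}^m\{\mu(g\mid C_i)-\mu g\}.
\]
The $C_i$ can be realized as the cells of $m$ independent draws from $\mu$,
so $\E\inf_\F L\le1-D_m+2\delta$.

Let $\hat g_i$ be the output of a given rule after the outcomes of all
rounds with index $i$ are set to zero. It is independent of $C_i$, so
$\E\{\mu(\hat g_i\mid C_i)-\mu\hat g_i\}=0$. This modification changes the
data with probability at most $\alpha T/m$, and the term in braces lies in
$[-1,1]$. Hence $\E L(\hat g)\ge1-2\alpha T/m$, and
\[
 \mathcal E_k(\alpha)\ge D_m-2\delta-2\alpha T/m .
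\]
Let $\alpha\downarrow0$ and then $\delta\downarrow0$ to obtain the lower
bound. Letting $m\to\infty$ and then $k\to\infty$ gives the limits.

\subsection{Proof of Proposition~\ref{prop:es}}

Put $z=v/e$ and $\omega=1/e$, the change of variables that Olsen
\cite{olsen} used for the Tobit likelihood. Then
\[
 \alpha S^{\rm FZ}=(\omega y-z)_++\alpha z-\alpha\log\omega-\alpha
\]
is jointly convex in $(z,\omega)$. With $b_t=\ind(y_t>v_t)$, the regret in
round $t$ against $(z,\omega)$ is therefore at most
\[
 (b_t-\alpha)(z-z_t)+(b_ty_t-\alpha e_t)\{(1-\omega)-(1-\omega_t)\}.
\]
Choose $z_t$ by the strategy of \eqref{eq:game} for the family $\{v/e\}$,
with $\phi=0$. By Theorem~\ref{thm:combine} the first terms sum to at most
$3R'_k$.

In the second term, replacing $y_t$ by $\min\{y_t,c\}$ costs at most
$(y_t-c)_+$. Since $b_t=1$ implies $y_t>0$, we can write
\[
 b_t\min\{y_t,c\}-\alpha e_t=(c+\alpha\bar e)(b'_t-\alpha'),\qquad
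 \alpha'=\frac{\alpha\bar e}{c+\alpha\bar e}\le\alpha,
\]
with $b'_t\in[0,1]$. Choose $1-\omega_t$ by the strategy of \eqref{eq:game}
at level $\alpha'$, with feedback $b'_t$, for the family $\{1-1/e\}$. By
symmetry of the signs this family has complexity $R''_N$. The truncated
second terms then sum to at most $3(c+\alpha\bar e)R''_k\le5cR''_k$.

Each strategy forecasts within the range of its family, so $z_t\in[0,1]$ and
$\omega_t\in[1/\bar e,1]$. Hence $e_t=1/\omega_t$ and $v_t=z_te_t$ satisfy
the stated constraints.

\end{document}
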